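# Finding nearly smallest equivalent propositions and decision forests is $\Sigma_2^p$-hard

Claude

*Autonomous unpublished manuscript*

## Abstract

A proposition is a formula over $\wedge,\vee,\neg$. A decision forest classifies an instance by the sign of a sum of decision trees.

We prove that for every $\varepsilon>0$ it is $\Sigma_2^p$-hard, given a proposition of size $N$, to approximate the minimal size of an equivalent proposition within a factor $N^{1/4-\varepsilon}$. There is no restriction on depth. For decision forests, measured by their total number of internal nodes, the same holds with a factor $N^{1/2-\varepsilon}$.

Hence, unless the polynomial hierarchy collapses, these ratios cannot be achieved in polynomial time even with an oracle for satisfiability. For propositions, a known randomized method achieves ratio $O(N^{2/3})$ with such an oracle, so only the value of the exponent remains open.

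## 1 Introduction

Two representations of boolean functions are *equivalent* if they agree on all instances. For any kind of representation one would like to replace a given object by an equivalent one that is as small as possible, or nearly so.

Zantema and Bodlaender [17] proved this task NP-hard for decision trees, and asked whether a bounded approximation ratio can be achieved. Sieling [13] showed that it cannot unless P = NP; see [11] for a strengthening. The problem for a single tree stays inside NP, because equivalence of two trees is easy to test. This argument fails as soon as trees are combined. We consider two standard ways of combining tests:

- in a *proposition* they are combined by $\wedge$, $\vee$ and $\neg$;
- in a *decision forest* several trees vote, possibly with weights.

For these models any approximation ratio is NP-hard to achieve for a trivial reason: one has to recognize the constant functions. The corresponding remark on minimizing BDDs is made at the end of [17]. It tells us only that testing equivalence is hard, and leaves open whether there is any further difficulty in finding a small representation. We therefore study the following question:

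> If satisfiability, and hence equivalence, can be tested for free, can one efficiently find an equivalent representation of nearly minimal size?

For propositions the exact problem is known as Minimum Equivalent Expression. It was one of the motivations for defining the polynomial hierarchy [12]. Buchfuhrer and Umans [3] proved it $\Sigma_2^p$-complete under Turing reductions. Completeness under many-one reductions was recently presented by Jaakkola [8], and Gajulapalli [5] settled the analogous problem for circuits. These results concern the exact optimum.

Hardness of approximation is known when the output must be in disjunctive normal form. Umans proved $\Sigma_2^p$-completeness in that case [15], as well as hardness within a polynomial factor [14]. Dick and Umans [4] raised the exponent from $1/4-\varepsilon$ to $1/3-\varepsilon$ or $1/2-\varepsilon$, depending on the variant. Those results do not exclude a small equivalent proposition of greater depth. We know of no published $\Sigma_2^p$-hardness of approximation for unrestricted propositions or for forests.

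We prove that, given a conjunctive normal form of size $N$, it is $\Sigma_2^p$-hard to distinguish between two cases:

- deleting literals yields an equivalent conjunctive normal form of size at most $N^{1/2+\varepsilon}$;
- every equivalent proposition has size more than $N^{3/4-\varepsilon}$, and every equivalent forest has size more than $N^{1-\varepsilon}$.

The proof is built around functions that we call *selectors*. A selector can be steered to output any one of $K$ data bits, even after an opponent has fixed $L$ of its control attributes to $0$. We show that selectors need forests of size nearly $KL$ and propositions of size $\Omega(K\sqrt L)$. The reason is that in a smaller representation, few control attributes suffice to block the access to some data bit. We then turn a quantified formula into a function that has a short description if the formula is true, and is a selector if it is false.

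Several ingredients are borrowed. The use of dispersers to create a gap at the second level of the hierarchy is due to Umans [14]. A side condition that allows a long disjunction to be shortened also occurs in [3, 8]. Our bound for propositions applies Khrapchenko's counting argument [10], in the form given by Karchmer and Wigderson [9], to pieces of a formula similar to those in [7]. The side condition is kept small by the two-phase routing of Valiant and Brebner [16].

Section 2 fixes notation and states the facts we use. Section 3 contains the proof. Section 4 gives the upper bound and some open problems.

## 2 Basic definitions

All attributes are binary, and an *instance* assigns a value in $\{0,1\}$ to each attribute. We write $0$ for the instance that is zero everywhere. An instance *vanishes on* a set $B$ if it gives value $0$ to every attribute in $B$. Logarithms have base $2$.

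A *proposition* is a formula built from attributes and constants by $\neg$ and the binary connectives $\wedge,\vee$. Its *size* is its number of occurrences of attributes. If it represents a non-constant function, we can remove constants and push negations inward without increasing the size. We then view it as a binary tree whose internal nodes are labelled $\wedge$ or $\vee$ and whose leaves are literals. A *CNF* is a conjunction of clauses, each of which is a disjunction of literals.

A *decision forest* is a finite list of binary decision trees. Each internal node tests an attribute, and each leaf carries a rational number. The *score* of an instance is the sum of the numbers in the leaves it reaches. The forest yields $1$ if the score is non-negative, and $0$ otherwise. Its *size* is the total number of internal nodes. Plain majority voting is the case in which all leaves carry $\pm1$.

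Every CNF can be written as a majority forest of the same size. For each of its $c$ clauses, take a tree that tests the literals in turn, yielding $1$ if the clause holds and $-1$ otherwise. Then add $c-1$ trees consisting of a single leaf $-1$.

Consider a function $f(h,z)$, where $h=(h_1,\ldots,h_K)$ gives the values of $K$ *data attributes* and $z$ is an instance over a set $Z$ of *control attributes*. We call $f$ a *$(K,L)$-selector* if it has the following property:

> For every index $v$ and every $B\subseteq Z$ with $\#B\le L$, there is a $z$ vanishing on $B$ such that $f(h,z)=h_v$ for all $h$.

We reduce from the standard $\Sigma_2^p$-complete problem: given a circuit $\psi(w,x)$ with $w,x\in\{0,1\}^m$, decide whether $\exists w\,\forall x:\psi(w,x)=1$. We call $\psi$ *positive* if this holds and *negative* otherwise. By adding unused inputs we may assume that $\psi$ has at most $m$ gates and that $m$ exceeds any fixed constant.

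We use one result from the theory of extractors.

**Fact** (Guruswami, Umans and Vadhan [6]). *For every rational $\beta>0$ there are a polynomial $D$ and an algorithm with the following property. Let $(1+\beta)d\le m$ and $M=2^{\lceil(1+\beta)d\rceil}$. Given $m$, $d$ and a binary string $\pi$ of length at most $m$, the algorithm computes a set $E(\pi)\subseteq\{0,1\}^d$ with $\#E(\pi)\le D(m)$, in time polynomial in $m$. For any $M$ distinct strings $\pi$, the union of the sets $E(\pi)$ has more than $2^{d-1}$ elements.*

Indeed, [6] gives explicit extractors with error $1/4$ and seed length $O(\log m)$ that extract any prescribed constant fraction below $1$ of the min-entropy. Encode $\pi$ by the string $\pi10\cdots0$ of length $m+1$, and let $E(\pi)$ be the set of outputs over all seeds.

## 3 The main result

We start with lower bounds for selectors, first for forests and then for propositions.

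**Lemma 1** *If a forest of size $s$ represents a $(K,L)$-selector with $K\ge2$, then $4s\log(s+1)>KL$.*

**Proof:** Fix $h\in\{0,1\}^K$ and distinct indices $v,v'$. Call a node *marked* if it tests data attribute $v$ or $v'$. Call a tree *active* if the path of $(h,0)$ in it contains a marked node. Form a set $B$ of control attributes as follows:

- include every control attribute that occurs in an active tree;
- for every marked node whose path from the root takes the $1$-branch of some control attribute, include one such attribute.

We claim that $\#B>L$. Let $z$ vanish on $B$, and let $h^{ab}$ be $h$ with positions $v,v'$ replaced by $a,b$. The value of an active tree on $(h^{ab},z)$ does not depend on the choice of $z$.

In an inactive tree, the path of $(h^{ab},z)$ contains no marked node. To see this, suppose it does and consider the first one. The path to it takes no $1$-branch at a control attribute, since one such attribute would be in $B$. At data attributes this path agrees with $h$. So $(h,0)$ reaches the marked node too, and the tree is active, a contradiction. Hence the value of an inactive tree does not depend on $a,b$.

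It follows that, for $z$ vanishing on $B$, the score of $(h^{ab},z)$ has the form $\phi(a,b)+\theta(z)$. If $\#B\le L$, one such $z$ selects index $v$, which gives $\phi(1,0)>\phi(0,1)$. Another selects $v'$, which gives the opposite inequality. This proves the claim.

Now choose $h$ and the pair $v,v'$ uniformly and independently. The expected number of marked nodes is at most $2s/K$.

For a fixed tree, let $r$ be the number of distinct data attributes on the path of $(h,0)$. The leaf at the end of this path is reached with probability $2^{-r}$. So the expectation of $r$ is the entropy of the leaf reached, which is at most $\log(s+1)$. The tree is therefore active with probability at most $2\log(s+1)/K$. Since $s\geq1$, we obtain

$$L<\mathbb E(\#B)\le\frac{2s+2s\log(s+1)}{K}\le\frac{4s\log(s+1)}K. \qquad □$$

A proposition has no given division into trees, so we divide it ourselves. A *piece* is a connected set of its nodes. A *hole* of a piece is a node outside the piece whose parent is inside. A piece is itself a proposition if its holes are regarded as fresh attributes. By the *leaves* of a piece we mean only the leaves of the original proposition that it contains.

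**Lemma 2** *Let $2\le b\le s$. The nodes of a proposition with $s$ leaves can be partitioned into at most $3s/b$ pieces, each having fewer than $2b$ leaves and at most three holes.*

**Proof:** Assign weights from the bottom up. A leaf has weight $1$, and the weight of an internal node is the sum of the amounts passed up by its children. A node of weight at least $b$ becomes the root of a piece and passes up $b/2$. Any other node passes up its own weight and belongs to the piece of its parent. The root of the proposition is always the root of a piece.

Every amount passed up is less than $b$, so every weight is less than $2b$. The root of a piece with $l$ leaves and $j$ holes has weight $l+jb/2$. Hence $l<2b$ and $j\le3$.

If there are $p$ pieces, their roots have total weight $s+(p-1)b/2$. This total is at least $(p-1)b$, so $p\le 2s/b+1\le3s/b$. □

The next lemma uses these partitions for many values of $b$ at once.

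**Lemma 3** *If a proposition of size $s$ represents a $(K,L)$-selector with $1\le L\le K$, then $s>10^{-4}K\sqrt L$.*

**Proof:** Write $g=s/K$. A selector depends on all its data attributes, so $g\ge1$. Suppose that $g\le10^{-4}\sqrt L$. Let $t$ be the least integer with $2^t\ge2400g$. Then

$$4^t<(4800g)^2\le L\le s.$$

For $i=1,\ldots,t$, fix a partition as in Lemma 2 with $b=4^i$. We call its members the pieces of *level $i$*.

Suppose a proposition is true on an instance $\alpha$ and false on an instance $\alpha'$. The *descent* for $(\alpha,\alpha')$ is the following path from the root. At a node $\vee$ it moves to the first child that is true on $\alpha$. At a node $\wedge$ it moves to the first child that is false on $\alpha'$. Every node on this path is true on $\alpha$ and false on $\alpha'$.

An *edge in direction $v$* is a pair $(h,h')$ of data vectors that have $h_v=1$ and $h'_v=0$ and agree elsewhere. There are $K2^{K-1}$ edges in total. For such an edge we define which data leaves it *exposes*.

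- At level $0$ it exposes all leaves labelled by the literal $h_v$.
- At level $i\ge1$ it exposes a data leaf $\lambda$ if the following holds for the level $i$ piece $P$ containing $\lambda$. There are assignments $\sigma,\sigma'$ to the holes of $P$ such that $P$ is true on $(h,0,\sigma)$, false on $(h',0,\sigma')$, and the descent in $P$ for this pair ends in $\lambda$.

Let $X_i$ be the number of leaves exposed at level $i$ by a uniformly random edge. We first prove

$$\mathbb E(X_i)\le 600g/2^i\qquad(0\le i\le t).\tag{1}$$

For $i=0$ the expectation is at most $g$. For $i\ge1$, fix a piece $P$ of level $i$ and one of the at most $64$ pairs $\sigma,\sigma'$. For a data leaf $\lambda$ of $P$, consider all pairs $(h,h')$, edges or not, for which the descent above is defined and ends in $\lambda$. Each condition involved concerns only $h$ or only $h'$. So these pairs form a product $A_\lambda\times A'_\lambda$, and the products for different leaves are disjoint.

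All edges in $A_\lambda\times A'_\lambda$ have the same direction, given by the label of $\lambda$. Either end of such an edge determines the other, so there are at most $\sqrt{\#A_\lambda\cdot\#A'_\lambda}$ of them. By the Cauchy–Schwarz inequality,

$$\sum_\lambda\sqrt{\#A_\lambda\cdot\#A'_\lambda}\;\le\;\sqrt{2\cdot4^i}\,\sqrt{\sum_\lambda\#A_\lambda\cdot\#A'_\lambda}\;\le\;\sqrt2\cdot2^i\cdot2^K.$$

Summing over all pieces and all $\sigma,\sigma'$ gives

$$\mathbb E(X_i)\le\frac{3s}{4^i}\cdot64\cdot\frac{\sqrt2\cdot2^i\cdot2^K}{K2^{K-1}}=\frac{384\sqrt2\,g}{2^i},$$

which proves (1).

Put $W=\sum_{i=1}^t2\cdot4^iX_{i-1}$. By (1) we have $\mathbb E(X_t)\le1/4$ and

$$\mathbb E(W)\le2400g\sum_{i=1}^t2^i<(4800g)^2.$$

By Markov's inequality there is an edge $(h,h')$ for which $X_t=0$ and $W\le2(4800g)^2\le L$. Fix this edge, and let $v$ be its direction.

For every $i=1,\ldots,t$ and every leaf exposed at level $i-1$, take all control attributes in the level $i$ piece of that leaf. Let $B$ be the set of attributes so obtained. Then $\#B\le W\le L$. So there is a $z$ vanishing on $B$ that selects index $v$.

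The whole proposition is now true on $(h,z)$ and false on $(h',z)$. These instances differ only in $h_v$, so their descent ends in a leaf $\lambda$ labelled $h_v$. This leaf is exposed at level $0$.

Assume that $\lambda$ is exposed at level $i-1$, and let $P$ be its piece of level $i$. By the choice of $B$, the instance $z$ vanishes on all control attributes in $P$. Let $\sigma,\sigma'$ be the actual values of the holes of $P$ on $(h,z)$ and $(h',z)$. The descent passes through the root of $P$, and from there it coincides with the descent in $P$ for $(h,0,\sigma)$ and $(h',0,\sigma')$. So $\lambda$ is exposed at level $i$.

By induction $\lambda$ is exposed at level $t$, contradicting $X_t=0$. □

We now turn to the reduction. The following lemma provides a side condition of almost linear size. For positive $\psi$, it allows a long disjunction to be replaced by a very short one. For negative $\psi$, the disjunction can be made true while avoiding any given set of nearly linear size.

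**Lemma 4** *Let $0<\gamma<1$ be rational. From $\psi$ one can compute in polynomial time a power of two $u\ge m$, a CNF $\Gamma$ and a set $Y$ of $u$ of its attributes, such that:*

1. *$\Gamma$ has size at most $u^{1+\gamma}$ and is true on the instance $0$.*
2. *If $\psi$ is positive, there is a set $S\subseteq Y$ with $\#S\le u^\gamma$ such that $\Gamma\wedge\bigvee Y$ implies $\bigvee S$.*
3. *If $\psi$ is negative, then for every set $B$ of at most $u^{1-\gamma}$ attributes, some instance vanishing on $B$ satisfies $\Gamma\wedge\bigvee Y$.*

**Proof:** We use the Fact with $\beta=\gamma/4$ and a dimension $d$ that is fixed below. With $M$ as in the Fact, put

$$u=2^d,\qquad C=8M/u,\qquad R=36C(d+1).$$

Then $R\le576(d+1)u^{\gamma/4}$. We call the elements of $\{0,1\}^d$ *points*. Two points are *neighbours* if they differ in one position.

*Construction.* A *token* is a triple $(\pi,r,x)$, consisting of a binary string $\pi$ of length at most $m$, a *rank* $r\in\{0,\ldots,u-1\}$, and a string $x\in\{0,1\}^m$. Every point $e$ owns an attribute $y_e$, and further attributes that encode a list of $R$ tokens, with repetitions allowed. The point is *on* if $y_e=1$. Let $Y$ be the set of all $y_e$.

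A token $(\pi,r,x)$ at $e$ is *justified* if at least one of the following holds:

- (a) $e\in E(\pi)$;
- (b) $\pi$ has length $m$ and $\psi(\pi,x)=0$;
- (c) $e$ holds a token with string $\pi0$ and a token with string $\pi1$;
- (d) some neighbour of $e$ is on and holds a token with string $\pi$ and rank less than $r$.

The *test at $e$* requires that the list at $e$ is well formed, that one of its tokens has the empty string, and that all its tokens are justified.

This test is computed by a circuit of size $R^2$ times a polynomial in $m$. Translate the circuit into clauses in the usual way, with a new attribute for every gate and a clause requiring output $1$. The new attributes are also owned by $e$. Add the literal $\neg y_e$ to each of these clauses, and let $\Gamma$ be the conjunction of the resulting clauses for all $e$. Clearly $\Gamma$ is true on $0$.

There is a polynomial $q$, depending only on $\gamma$, such that $\Gamma$ has size at most $q(m)u^{1+\gamma/2}$ for every $d$ allowed in the Fact. We may assume $q(m)\ge16(m+1)D(m)$. Now fix $d$ as the least integer with $u^{\gamma/2}\ge q(m)$. Then $d=O(\log m)$, so this $d$ is allowed for large $m$, and the construction takes polynomial time. Property 1 follows, and we also have

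$$u\ge m,\qquad (m+1)D(m)\le u^\gamma,\qquad 16(d+1)\le u^\gamma.$$

*Property 2.* Let $w$ satisfy $\psi(w,x)=1$ for all $x$. Let $S$ consist of all $y_e$ such that $e\in E(\pi)$ for some prefix $\pi$ of $w$. Then $\#S\le u^\gamma$.

Take an instance satisfying $\Gamma\wedge\bigvee Y$. Consider the tokens that lie at points that are on and whose strings are prefixes of $w$. There is at least one, with the empty string. Choose one with the longest string, and among those one with the smallest rank. It cannot be justified by (b), by the choice of $w$. It cannot be justified by (c) or (d), by the choice of the token. So (a) holds, and some attribute in $S$ is true.

*Property 3.* Call a point *forbidden* if it owns an attribute in $B$. At most $u/(16(d+1))$ points are forbidden. We will satisfy $\Gamma$ while switching on a non-empty set of points, none of them forbidden.

For points $e,c$, let $P(e,c)$ be the path formed by the points

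$$c_1\cdots c_i\,e_{i+1}\cdots e_d\qquad(0\le i\le d).$$

For a given point $p$ and a given $i$, exactly $u$ pairs $(e,c)$ produce $p$. Hence

$$\#\{(e,c)\mid p\in P(e,c)\}\le(d+1)u.\tag{2}$$

So for at most $u^2/16$ pairs does the path contain a forbidden point. Call $e$ *good* if $P(e,c)$ contains a forbidden point for at most $u/4$ points $c$. At least $3u/4$ points are good, and no good point is forbidden.

We first give certain strings a *host*. Keep a queue, initially containing only the empty string. At each step let $A$ be the set of good points that so far host fewer than $C$ strings, and remove a string $\pi$ from the queue.

- If $E(\pi)$ meets $A$, choose the host of $\pi$ in $E(\pi)\cap A$.
- Otherwise call $\pi$ *blocked* and choose any point of $A$ as its host. If its length is less than $m$, also add $\pi0$ and $\pi1$ to the queue.

As long as fewer than $2M$ strings have been treated, we have $\#A\ge3u/4-2M/C=u/2$. The set $A$ only shrinks. So for every string blocked up to and including the current step, $E(\pi)$ is disjoint from the current $A$. By the Fact there are fewer than $M$ such strings, and therefore at most $2M-1$ strings have entered the queue. Thus the process is well defined and ends with an empty queue.

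Next we connect the hosts. Let $\pi$ be a non-empty treated string. Let $e$ be its host, and let $e'$ be the host of the string obtained by deleting its last bit. Both points are good, so there are at least $u/2$ points $c$ for which

$$V_\pi=P(e,c)\cup P(e',c)$$

contains no forbidden point. Choose such a $c$ uniformly, independently for each $\pi$. The set $V_\pi$ is connected and contains $e$ and $e'$.

Each point plays the role of $e$ or $e'$ at most $3C$ times. By (2), the expected number of sets $V_\pi$ containing a given point is at most

$$3C\cdot\frac2u\cdot(d+1)u=R/6.$$

By independence, the probability that it lies in at least $R$ of them is at most $(R/6)^R/R!<2^{-R}<1/u$. So we can fix the choices such that every point lies in fewer than $R$ of these sets.

Let $V$ be the union of all these sets and the host of the empty string. It is non-empty and connected, and contains no forbidden point. For the empty string $\pi$, define $V_\pi=V$. Switch on exactly the points of $V$.

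For every treated string $\pi$, place a token with string $\pi$ at every point of $V_\pi$. Its rank is the distance within $V_\pi$ to the host of $\pi$. If $\pi$ has length $m$, choose $x$ with $\psi(\pi,x)=0$, which is possible because $\psi$ is negative. Otherwise $x$ is arbitrary. Each point of $V$ receives at most $R$ tokens, including one with the empty string, and we fill its list by repetition.

Tokens of positive rank are justified by (d). A token of rank $0$ lies at the host of its string $\pi$. It is justified by (a) if $\pi$ is not blocked, by (b) if $\pi$ has length $m$, and by (c) in the remaining case.

Finally, set all attributes owned by points outside $V$ to $0$, and give the gate attributes of points in $V$ their correct values. This instance vanishes on $B$ and satisfies $\Gamma\wedge\bigvee Y$. □

**Theorem 5** *For every $\varepsilon>0$ there is a polynomial time algorithm that transforms $\psi$ into a CNF $F$, of some size $N$, with the following properties.*

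- *If $\psi$ is positive, then deleting literals from $F$ yields an equivalent CNF of size at most $N^{1/2+\varepsilon}$.*
- *If $\psi$ is negative, then every proposition equivalent to $F$ has size more than $N^{3/4-\varepsilon}$, and every forest equivalent to $F$ has size more than $N^{1-\varepsilon}$.*

**Proof:** We may assume that $\varepsilon$ is rational and less than $1/4$. Apply Lemma 4 with $\gamma=\varepsilon$, and write $u=2^d$. For $j=1,\ldots,d$ and $a\in\{0,1\}$, take a copy $\Gamma_{j,a}$ of $\Gamma$ on its own attributes, and let $Y_{j,a}$ be its copy of $Y$. All these attributes are control attributes. Introduce a data attribute $h_v$ for every $v\in\{0,1\}^d$, and define

$$F=\bigwedge_{j,a}\Gamma_{j,a}\;\wedge\bigwedge_{v\in\{0,1\}^d}\Big(h_v\vee\bigvee Y_{1,v_1}\vee\cdots\vee\bigvee Y_{d,v_d}\Big).$$

This CNF can be computed in polynomial time, and its size satisfies $u^2\le N\le4du^2$. Since $u\ge m$, we may assume in the estimates below that $u$ is sufficiently large.

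Suppose that $\psi$ is positive. In the clauses containing the $h_v$, replace every $Y_{j,a}$ by its copy of $S$. On an instance that falsifies some $\Gamma_{j,a}$, both the old and the new CNF are false. On all other instances they agree by property 2. The new CNF has size at most

$$2du^{1+\varepsilon}+u(1+du^\varepsilon)\le4du^{1+\varepsilon}\le u^{1+2\varepsilon}\le N^{1/2+\varepsilon}.$$

Suppose that $\psi$ is negative. We show that $F$ is a $(u,u^{1-\varepsilon})$-selector. Let $v$ be an index and $B$ a set of at most $u^{1-\varepsilon}$ control attributes. For every $j$, set all attributes of $\Gamma_{j,v_j}$ to $0$. By property 3, we can set the attributes of $\Gamma_{j,1-v_j}$ so that they vanish on $B$ and satisfy $\Gamma_{j,1-v_j}\wedge\bigvee Y_{j,1-v_j}$.

Now all copies of $\Gamma$ are true. The clause of any $v'\ne v$ is true, because $v'_j=1-v_j$ for some $j$. The clause of $v$ reduces to $h_v$. So $F$ reduces to $h_v$, as required.

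By Lemma 3, every equivalent proposition has size more than

$$10^{-4}u^{3/2-\varepsilon/2}\ge4du^{3/2-2\varepsilon}\ge N^{3/4-\varepsilon}.$$

A forest of size $s\le N^{1-\varepsilon}$ has $4s\log(s+1)=O(d^2u^{2-2\varepsilon})$, which is less than $u^{2-\varepsilon}$. By Lemma 1 it is not equivalent to $F$. □

**Corollary 6** *Let $\varepsilon>0$, and let $N$ denote the size of the input. It is $\Sigma_2^p$-hard to approximate the minimal size of*

- *a proposition equivalent to a given proposition, within a factor $N^{1/4-\varepsilon}$;*
- *a forest equivalent to a given forest, within a factor $N^{1/2-\varepsilon}$.*

*The second statement also holds with majority forests, CNFs or disjunctive normal forms in place of forests. No polynomial time algorithm with an NP oracle achieves these ratios unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$.*

**Proof:** Apply Theorem 5 with $\varepsilon/3$. Both $F$ and the small CNF of the positive case are propositions, and both can be written as majority forests of the same size. An approximation with the stated ratio therefore separates positive from negative $\psi$. For disjunctive normal forms, negate $F$. □

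## 4 Concluding remarks

We have shown that minimizing propositions and forests remains hard within a polynomial factor when equivalence tests are free, unless the polynomial hierarchy collapses. For propositions this hardness cannot be expected to extend to $N^{1-\varepsilon}$. The learning method of Bshouty, Cleve, Gavaldà, Kannan and Tamon [2] gives ratio $3N^{2/3}$ in expected polynomial time with an NP oracle. We recall the argument.

Use the oracle to recognize constant functions and to remove irrelevant attributes. Let $n$ attributes remain and let $s^*$ be the minimal size, so that $1\le n\le s^*$. Put $t=n+2$. For $s=1,2,\ldots$, keep a list of instances, and let $\mathcal F$ be the set of propositions with at most $s$ leaves that are correct on the list. If $\mathcal F$ is empty, increase $s$. Otherwise draw $t^2$ members of $\mathcal F$ uniformly, which the oracle makes possible [1], and form a conjunction of $t$ disjunctions of $t$ of them. Stop if the result is equivalent to the input, and otherwise add a counterexample to the list.

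On an instance where at most a fraction $1/(4t)$ of $\mathcal F$ is wrong, this combination is wrong with probability at most $4^{-t}$. There are only $2^n$ instances. So with probability at least $1/2$, every counterexample removes more than a fraction $1/(4t)$ of $\mathcal F$. As $\log\#\mathcal F$ is polynomial in $N$, the expected number of rounds is polynomial. The value of $s$ never exceeds $s^*$, so the result has size at most $9(s^*)^3$. Returning the smaller of the result and the input gives ratio at most

$$\min\big(9(s^*)^2,\;N/s^*\big)\le3N^{2/3}.$$

Thus, unless the polynomial hierarchy collapses, the best exponent achievable by randomized algorithms with an NP oracle lies between $1/4$ and $2/3$. We do not know its value. For forests we do not know whether the exponent $1/2$ is optimal.

Lemma 3 uses the choice of connectives in an essential way, and our proof says nothing about models in which parity is cheap. In particular, we leave open whether a polynomial ratio is $\Sigma_2^p$-hard for formulas with exclusive or, and for the BDDs mentioned in [17].
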